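# Local Maxima of the Soft QD Score in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Quality-Diversity (Soft QD) turns the search for a diverse population of good solutions into the maximization of one score. This score is not concave, so methods that move solutions in small steps may stop at a local maximum. We study how good a local maximum must be, for a large population of $N$ solutions in the behavior space $\mathbb R^d$. We assume that log-quality has suitably bounded curvature on the scale of the kernel, but not that it is concave. For $d\ge C\log N$, we show that every local maximum scores at least a constant times the *global* optimum of a Gaussian-shaped model of the landscape at its least useful member. Suppose further that the landscape is *round*, meaning that it lies below local models that nearly match its mean curvature, and that $d\gg\log^2N\log\log N$. Then every local maximum attains a $1-o(1)$ fraction of the global maximum. Strong log-concavity alone does not suffice for this. Finally, for populations up to exponential size in $d$, we bound the overlap between the solutions of any local maximum, and show that the bound is sharp to leading order. All results concern the exact score rather than its pairwise approximation.

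## 1 Introduction

Quality-diversity (QD) optimization asks for many solutions that perform well and behave differently (Mouret & Clune, 2015; Pugh et al., 2016). Most QD algorithms keep one solution in each cell of a fixed partition of the behavior space, which becomes ineffective as the dimension grows. Hedayatian & Nikolaidis (2025) removed the partition. Their *Soft QD Score* lets each solution illuminate its surroundings through a Gaussian kernel, so that a whole population can be improved by continuous local moves. Their experiments suggest that this approach gains on archive-based methods as the dimension increases.

The known theory does not say what local moves achieve. Submodularity gives guarantees for greedy selection and for swaps (Nemhauser et al., 1978), but only if each step can search the entire space for a new solution. Small steps face two kinds of traps. The landscape can trap a single solution on a poor peak, as in ordinary optimization. The solutions can also trap one another. For instance, in a repertoire of robot gaits, each gait may be held in place by its neighbors even though a different arrangement would cover far more behaviors. Traps of the second kind are specific to QD, and one might expect them to multiply with the size of the population.

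We show that high dimension works against them. A solution that steps sideways gains on one side of its region of influence, while its neighbors make up part of the loss on the other side. This second-order gain is available in almost every direction. At a local maximum, it must be offset by the curvature of the landscape, which limits how closely any solution is contested. Log-concavity of Gaussian measure then converts this local limit into a bound on the score of the whole population.

We make three contributions, all for large $N$ and under the curvature condition (2) below.

1. For $d\ge C\log N$, we compare every local maximum with the global optimum of a local model of the landscape, up to a constant factor (Theorem 1).
2. For round landscapes and $d\gg\log^2N\log\log N$, we prove that every local maximum is globally optimal up to a factor $1-o(1)$ (Theorem 2).
3. For $N\le e^{O(d)}$, we bound the overlap at any local maximum (Theorem 3). Optimal populations on a Gaussian-shaped landscape attain this bound to leading order (Theorem 4).

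## 2 Background

We describe a QD problem by its **landscape** $F=e^{-U}$, where $F(b)>0$ is the best quality available with behavior $b\in\mathbb R^d$. A population is a list of behaviors $b_1,\dots,b_N$ with qualities $f_i=F(b_i)$. We measure distances in units of the kernel width $\sigma$ and write $\varphi$ for the standard Gaussian density. Up to a constant factor, the Soft QD Score is

$$S=\int_{\mathbb R^d}v(x)\,dx,\qquad v=\max_i g_i,\qquad g_i(x)=f_i\,\varphi(x-b_i).\tag{1}$$

Its supremum over populations of size $N$ is $\mathrm{OPT}_N(F)$. Solution $i$ has a **cell** $V_i=\{g_i=v\}$, a **contribution** $S_i=\int_{V_i}g_i$, and a **share** $\pi_i=S_i/S$.

A population is **stable** if each $b_i$ locally maximizes $S$ when the other members are held fixed. Every local maximum is stable.

Fix $\kappa\ge2$. A landscape is **admissible** if $U\in C^2$ and, everywhere,

$$\kappa^{-1}I\preceq I+\nabla^2U\preceq\kappa I.\tag{2}$$

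Such a landscape may have many peaks. Any landscape whose logarithm has a bounded Hessian is admissible once $\sigma$ is small enough. On an admissible landscape, the members of a stable population are distinct and their shares sum to one (Appendix A.2). We call $\bar h(b)=\Delta U(b)/d$ the **mean curvature**.

Throughout, $L=\log N$. The positive constants $c,C,C_0,C_1$ depend only on $\kappa$, and also on $R$ where we assume $L\le Rd$. The values of $c$ and $C$ may change between lines. We always assume that $N$ exceeds such a constant.

## 3 From Local to Global Optimality

For a behavior $b$ and a curvature $h>0$, define the **local model**

$$F_{b,h}(x)=F(b)\exp\Big(-\langle\nabla U(b),x-b\rangle-\tfrac h2|x-b|^2\Big).$$

This isotropic Gaussian-shaped landscape agrees with $F$ to first order at $b$. Its peak quality is $\hat f_{b,h}=F(b)e^{|\nabla U(b)|^2/(2h)}$.

**Theorem 1 (Local-to-global inequality).** *There are constants $C_0,C_1$ with the following property. Let $F$ be admissible, let $d\ge C_0L$, and put*

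$$\eta=C_1\Big(\frac Ld+\sqrt{\frac{\log L}{d}}+\frac1N\Big).$$

*For every stable population, every member $i$, and every $h\in[\kappa^{-1},\kappa]$ with $h\ge\bar h(b_i)+\eta$,*

$$S_i\,S^{h}\ \ge\ \frac{c}{\sqrt L}\,\hat f_{b_i,h}^{\,1+h}.\tag{3}$$

*In particular, if $i$ has the smallest share, then $S\ge c\,\mathrm{OPT}_N(F_{b_i,h})$.*

Thus crowding costs at most a constant factor relative to the local model. The bound involves only the average curvature, so a few stiff directions have little effect. When the gradient controls the gap to the best quality, it gives a global guarantee without concavity.

**Corollary 1.** *In the setting of Theorem 1, let $h\in[\kappa^{-1},\kappa]$ satisfy $h\ge\bar h+\eta$ everywhere. Suppose that $U$ is bounded below and satisfies the Polyak–Łojasiewicz inequality $|\nabla U|^2\ge2\mu(U-\inf U)$, where $h^2/(1+2h)\le\mu\le h$. Then every stable population satisfies*

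$$S\ge L^{-C}N^{\vartheta}\sup F,\qquad \vartheta=1-\frac{h^2(1+\mu)}{\mu(1+h)^2}.$$

**Round landscapes.** We next remove the constant factor when the local models do not underestimate the landscape. Call $F$ **$\varepsilon$-round** if for every $b$ there is $h\ge\max\{\kappa^{-1},\bar h(b)-\varepsilon\}$ such that $F\le F_{b,h}$ everywhere.

The landscape $e^{-h|b|^2/2}$ is $0$-round for $h\ge\kappa^{-1}$. More generally, suppose that quality depends on the distances to $K$ targets:

$$U(b)=\phi\big(\tfrac12|b-c_1|^2,\dots,\tfrac12|b-c_K|^2\big),$$

where $\phi\in C^2$ is convex and nondecreasing, with $\sum_k\partial_k\phi\ge\kappa^{-1}$. The tangent inequality for $\phi$ gives $F\le F_{b,h}$ with $h=\sum_k\partial_k\phi$. Moreover, $\nabla^2U-hI$ has rank at most $K$. If this landscape is admissible, it is therefore $(\kappa K/d)$-round.

**Theorem 2 (Asymptotic global optimality).** *Let $N\to\infty$ with $d/(L^2\log L)\to\infty$. Let the landscapes be admissible with a fixed $\kappa$, and $\varepsilon$-round with $\varepsilon L\to0$. Then, uniformly over stable populations,*

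$$S=(1-o(1))\,\mathrm{OPT}_N(F).$$

*For $F(b)=e^{-h|b|^2/2}$ with fixed $h>0$, every stable population has*

$$S=(1+o(1))\ \Gamma\Big(\frac{h}{1+h}\Big)\Big(\frac{N}{\sqrt{4\pi\log N}}\Big)^{1/(1+h)}.\tag{4}$$

The theorem allows populations far larger than any power of $d$, and it controls the score itself rather than its logarithm. A vanishing gradient would not be enough. On the landscape $e^{-h|b|^2/2}$, the best population on a line through the origin is a critical point, yet its score is at most $\sqrt{1+1/h}$ for every $N$. The assumption of roundness also cannot be replaced by strong log-concavity.

**Proposition 1.** *For $d\ge2N$ there is a landscape with $\frac12I\preceq\nabla^2U\preceq I$ that has a local maximum with $S\le CN^{1/2}$, while $\mathrm{OPT}_N(F)\ge N^{2/3-o(1)}$.*

Appendix A develops the geometry of stable cells, and Appendix B proves these four results.

## 4 Exponentially Large Populations

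When $N$ is exponential in $d$, the dimension itself limits how far the solutions can spread. We measure the resulting loss by the **overlap**

$$O=\sum_i\pi_i\log\frac{f_i}{S_i}.$$

An isolated solution contributes its full quality $f_i$. Hence $O$ is the average logarithmic loss caused by the other members. Put

$$u_h(y)=\frac{1}{1+he^{2y/d}},\qquad\Lambda=\sqrt{L\log L}.$$

**Theorem 3 (Overlap bound).** *Let $F$ be admissible, $L\le Rd$, and $0\le h\le\kappa$. Every stable population with $\bar h(b_i)\le h$ for all $i$ satisfies*

$$O\le\int_0^L\big(1-u_h(y)\big)^2\,dy+C\Lambda.\tag{5}$$

For $L=o(d)$, the right side is $\big(h^2/(1+h)^2+o(1)\big)L$. At small curvature, the leading term is quadratic in $h$.

**Small mutations.** A population is **$\rho$-mutation-stable** if its score cannot be increased by adding a behavior within distance $\rho$ of some member and then deleting one member. This implies stability. It also allows a nearly useless member to be replaced by a slightly altered copy of another.

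**Theorem 4 (Sharpness).** *Let $F(b)=e^{-h|b|^2/2}$ with $\kappa^{-1}\le h\le\kappa-1$, and let $L\le Rd$. For $0<\rho\le1$, every $\rho$-mutation-stable population satisfies*

$$\int_0^Lu_h\,dy-C\Lambda-\log\frac1\rho\ \le\ \log S\ \le\ \log\mathrm{OPT}_N(F)\ \le\ \int_0^Lu_h\,dy.$$

*Every globally optimal population has $O=\int_0^L(1-u_h)^2\,dy+o(L)$.*

To leading order, therefore, a local maximum on any admissible landscape of mean curvature at most $h$ overlaps no more than a global maximum on this Gaussian-shaped one. Both theorems are proved in Appendix C.

## 5 Related Work

Differentiable QD was formulated by Fontaine & Nikolaidis (2021). Hedayatian & Nikolaidis (2025) introduced the score (1), proved monotonicity and submodularity, and derived the pairwise lower bound optimized by SQUAD. Lin et al. (2026) optimize sampled and smoothed versions of the score. Runtime and approximation guarantees for QD algorithms are known in discrete domains (Bossek & Sudholt, 2023; C. Qian et al., 2024). We know of no earlier guarantee for the local maxima of (1).

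With equal qualities, (1) is a rescaled Wills functional, whose logarithm Mourtada (2023) characterized up to constant factors. It is also proportional to the probability of correct decoding on a Gaussian channel. Our upper bounds on the optimum come from that literature. The upper bound in (4) follows from the comparison theorem of Mulgund (2026), and the upper bound in Theorem 4 is an instance of the converse of Arimoto (1973). What we add is the matching lower bound for every population that is stable or mutation-stable, respectively.

Second derivatives of Voronoi energies are classical (Pollard, 1982). W. Qian et al. (2020) used their boundary terms to describe spurious minima of $k$-means on separated mixtures. Averaging a second-order condition over many directions to obtain a global bound appears in low-rank semidefinite optimization (Mei et al., 2017).

Several steps in our proofs adapt known ideas. Pushing facets along their normals follows Nazarov (2003). Our perimeter estimate is a Gaussian counterpart of isoperimetric bounds for polytopes with few facets (Ball et al., 2025). The soft assignment in Appendix C is the tilted channel of Augustin (1978), and is related to deterministic annealing (Rose, 1998).

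## 6 Conclusion

For large populations on admissible landscapes, high dimension limits the harm that solutions can do by blocking one another. When $d\ge C\log N$, the harm is at most a constant factor relative to a local model. On round landscapes with $d\gg\log^2N\log\log N$, it vanishes asymptotically.

The analysis has limitations. It treats the exact score on an unbounded behavior space, and assumes that each solution has the best quality available for its behavior. It does not cover SQUAD's pairwise objective or bound the time needed to reach a stable population. The constants are not estimated, so we make no quantitative claim for small benchmarks. We also leave open whether ordinary stability suffices in Theorem 4.

## A The Geometry of a Stable Cell

### A.1 Tools

Write $\gamma_z=\mathcal N(z,I)$, let $Z\sim\gamma_0$, and let $\Phi$ be the standard normal distribution function. We call a probability measure *strongly log-concave* if its density with respect to $\gamma_0$ is log-concave. We use the following results.

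- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A strongly log-concave $\nu$ satisfies $\operatorname{Var}_\nu u\le\mathbb E_\nu|\nabla u|^2$ (Brascamp & Lieb, 1976). It also satisfies $W_2(\lambda,\nu)^2\le2\,\mathrm{KL}(\lambda\|\nu)$, where $W_2$ is the Wasserstein distance (Otto & Villani, 2000). Each of its one-dimensional marginals is a $1$-Lipschitz image of $\mathcal N(0,1)$, by (F1) and Caffarelli (2000).
- **(F3)** If $X$ is log-concave and $m\in\mathbb R^d$, then $\mathbb P(|X-m|^2\le t^2\,\mathbb E|X-m|^2)\le Ct$ for $t>0$, with $C$ absolute (Carbery & Wright, 2001).
- **(F4)** A smooth density $r$ on $\mathbb R^d$ with Fisher information $J=\int|\nabla\log r|^2r$ has differential entropy at least $\frac d2\log(2\pi ed/J)$ (Stam, 1959).
- **(F5)** If $X\in\mathbb R^N$ is centered Gaussian with unit variances and covariance $\succeq\mathbf 1\mathbf 1^\top/N$, then $\mathbb P(\max_jX_j\le t)\ge\Phi(t)^N$ for all $t$ (Mulgund, 2026, Theorem 2.1).

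### A.2 The second-order condition

Put $W(b)=U(b)+|b|^2/2$, so that $\kappa^{-1}I\preceq\nabla^2W\preceq\kappa I$ and

$$F(b)\varphi(x-b)=\varphi(x)\,e^{\langle b,x\rangle-W(b)}.$$

At $x=\nabla W(b)$, the behavior $b$ is the unique maximizer of this expression. Adding a new behavior to a population therefore strictly increases $S$. It follows that a stable population has no repeated members, so its cells partition $\mathbb R^d$ up to a null set. It also follows that a global maximizer exists when $F$ vanishes at infinity. Indeed, $S$ then extends continuously to $(\mathbb R^d\cup\{\infty\})^N$, and a member at infinity can be improved.

Fix a member $i$ of a stable population. Write

$$b=b_i,\qquad m=b+\nabla U(b),\qquad V=V_i,\qquad q=\gamma_b(V)=S_i/f_i.$$

Let $P$ be $\gamma_b$ conditioned on $V$, and let $D=\mathbb E_P|X-m|^2$. For $j\ne i$, write $b_j-b=s_jn_j$ with $s_j>0$ and $|n_j|=1$. Then

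$$w_j(x):=\log\frac{g_j(x)}{g_i(x)}=s_j\big(\langle n_j,x-m\rangle-\delta_j\big),$$

where

$$\delta_j=\frac{W(b_j)-W(b)-\langle m,b_j-b\rangle}{s_j}\in\Big[\frac{s_j}{2\kappa},\frac{\kappa s_j}2\Big].\tag{6}$$

Thus $V=\{w\le0\}$ for $w=\max_{j\ne i}w_j$. Along a ray from $b$, the quotient in (6) is strictly increasing. Hence the hyperplanes $\{w_j=0\}$ are distinct.

Let $\mathsf A$ be surface measure on $\partial V$ weighted by $\varphi(x-b)/q$. Let $p_j$ be its mass on the facet $V\cap\{w_j=0\}$, and put $p=\sum_jp_j$. The **tie measure** $\tau$ equals $\mathsf A/s_j$ on facet $j$. Its total mass

$$a=\sum_jp_j/s_j$$

measures how closely the cell is contested.

**Lemma 1.** *The mean of $P$ is $m$, and*

$$D+\int|x-m|^2\,d\tau\le d\,(1+\bar h(b))\le\kappa d.\tag{7}$$

*Proof.* Move $b$ to $b+te$ with $|e|=1$, and put $\xi(x)=\langle e,x-m\rangle$. This multiplies $g_i$ by $e^{r_t}$, where

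$$r_t=t\xi-\tfrac12t^2e^\top\nabla^2W(b)e+o(t^2)$$

and the remainder does not depend on $x$. Splitting according to the sign of $w$, the score changes by

$$S_i\,\mathbb E_P(e^{r_t}-1)+\int_{\{w\text{ lies between }0\text{ and }r_t\}}|e^{r_t}-e^w|\,g_i\,dx.$$

Consider a compact subset of facet $j$ on which all other $w_k$ are negative. Near it, write $x=y+(u/s_j)n_j$ with $y$ on the facet, so that $w(x)=u$. Integrating the second term over $u$ gives $t^2\xi(y)^2g_i(y)/(2s_j)+o(t^2)$, uniformly in $y$. Such compact sets exhaust the facets up to null sets, and the integrand is nonnegative. The change in score is therefore at least

$$S_i\Big[t\,\mathbb E_P\xi+\frac{t^2}2\Big(\mathbb E_P\xi^2+\int\xi^2d\tau-e^\top\nabla^2W(b)e\Big)+o(t^2)\Big].$$

Stability forces the linear coefficient to vanish and the quadratic one to be nonpositive. Summing over an orthonormal basis gives (7). ∎

We record three consequences. First, the divergence theorem applied to $\varphi(x-b)$ and to $(x-m)\varphi(x-b)$ gives

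$$|\nabla U(b)|=\Big|\sum_jp_jn_j\Big|\le p,\qquad\sum_jp_j\delta_j=d-D.\tag{8}$$

In particular $D\le d$.

Second, $\log(1/q)=\mathrm{KL}(P\|\gamma_b)$, and Gaussians maximize entropy for a given total variance. Hence

$$\log\frac1q\ \ge\ \frac{|\nabla U(b)|^2}2+\frac d2\Big(\frac Dd-1-\log\frac Dd\Big).\tag{9}$$

Third, let $V(\mathbf t)=\{x:\langle n_j,x-m\rangle\le t_j\text{ for all }j\ne i\}$. By (F1), $\log\gamma_z(V(\mathbf t))$ is jointly concave in $(z,\mathbf t)$. At $(b,\boldsymbol\delta)$ its gradient in $z$ is $m-b$. Its partial derivative in $t_j$ is $p_j$, because the hyperplanes are distinct. A concave function lies below its tangent plane, so for all $z$ and $\mathbf t$,

$$\gamma_z(V(\mathbf t))\le q\exp\Big(\langle\nabla U(b),z-b\rangle+\sum_jp_j(t_j-\delta_j)\Big).\tag{10}$$

### A.3 Comparing the boundary with the interior

To extract a bound on $a$ from (7), we show that ties occur about as far from $m$ as typical points of the cell.

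**Lemma 2.** *Let $\ell\ge\max\{p,1\}$, and let $\mathsf A'$ be the restriction of $\mathsf A$ to facets with $\delta_j\le\ell$. If a probability measure $\lambda$ satisfies $\lambda\le K(P+\mathsf A'/\ell)$ with $K\ge1$, then*

$$W_2(\lambda,P)\le C\sqrt{1+\log K},\qquad\int|x-m|\,d\lambda\ge\frac{c\sqrt D}K-\frac1\ell.$$

*Proof.* Let $V'=V(\mathbf t)$ with $t_j=\delta_j+1/\ell$, and let $P'$ be $\gamma_b$ conditioned on $V'$. By (10), $\gamma_b(V')\le eq$, so $P\le eP'$.

Construct $\lambda'$ from $\lambda$ by moving each point $y$ of facet $j$ to $y+un_j$, with $u$ uniform on $[0,1/\ell]$. Interior points stay fixed. The resulting prisms lie in $V'$. Up to null sets they are disjoint from $V$ and from one another, since $y$ is the point of $V$ nearest to $y+un_j$.

On the retained facets, (8) gives $\langle n_j,y-b\rangle\le\delta_j+p\le2\ell$. Hence $\varphi(y+un_j-b)\ge e^{-5/2}\varphi(y-b)$, and so $\lambda'\le e^{7/2}KP'$.

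For the first claim, apply (F2) to compare both $\lambda'$ and $P$ with $P'$, and recall that no point moved farther than $1/\ell$. For the second, note that $\mathbb E_{P'}|X-m|^2\ge D/e$. By (F3), the ball of radius $c\sqrt D/K$ about $m$ has $\lambda'$-mass at most $1/2$. The claim follows by moving the points back. ∎

**Lemma 3.** *Suppose either that $d\ge C_0L$, or that $L\le Rd$ and $\pi_i\ge N^{-2}$. Then:*

1. *$D\ge\max\{cd,\ d-CL\}$ and $|\nabla U(b)|\le C\sqrt L$.*
2. *$\mathbb E_P\langle e,X-m\rangle_+\ge c/\sqrt L$ for every unit vector $e$.*
3. *$(1+a)D\le d\,(1+\bar h(b))\big(1+C\sqrt{(\log L)/d}+C/N\big)$.*

*In particular $a\le C$. If $d\ge C_0L$, then $a\le\bar h(b)+\eta$.*

*Proof.* **Variance and perimeter.** Put $\chi=d-D$ and $r=\sqrt{2\log(2N)}$. The symmetric set $B=\{y:|\langle n_j,y\rangle|\le r\text{ for all }j\}$ has $\gamma_0(B)\ge1/2$ by a union bound. For $0<\varsigma\le1$, symmetry and scaling give

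$$\gamma_b(m+\varsigma B)\ge\tfrac12\varsigma^de^{-|\nabla U(b)|^2/2}.$$

Apply (10) with $z=b$ and $t_j=\varsigma r$, and use (8):

$$\log\frac1q-\frac{|\nabla U(b)|^2}2+\chi+d\log\varsigma\le\varsigma rp+\log2.\tag{11}$$

With $\varsigma=\sqrt{D/d}$, inequalities (9) and (11) yield

$$\chi\le2\varsigma rp+2.\tag{12}$$

We claim that $\chi\le CL$ and $\varsigma p\le C\sqrt L$. If $p\le r$, this is immediate from (12). Otherwise (12) gives $\chi\le4p^2$. By (8) and Markov's inequality, the facets with $\delta_j\le8p$ then carry at least half of $\mathsf A$. Apply Lemma 2 to the normalized restriction of $\mathsf A$ to these facets, with $\ell=8p$ and $K=16$. Together with Cauchy–Schwarz and (6)–(8), this gives

$$cp\sqrt D-1\le\int|x-m|\,d\mathsf A\le\Big(\int|x-m|^2d\tau\cdot\sum_jp_js_j\Big)^{1/2}\le\kappa\sqrt{2d\chi}.$$

Thus $\varsigma p\le C(\sqrt\chi+1)$. Substituting into (12) gives $\chi\le Cr^2$, and the claim follows.

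If $d\ge C_0L$ with $C_0$ large, then $D\ge d/2$. In the other case, $q\ge\pi_i\ge N^{-2}$ because $f_i\le S$, so (9) gives $D\ge e^{-4R-1}d$. In both cases $\varsigma\ge c$, and therefore $|\nabla U(b)|\le p\le C\sqrt L$. This proves part 1. Taking $\varsigma=1$ in (11) also shows that $q\ge e^{-CL}$.

**Distance to the neighbors.** The distributional derivative of the density of $P$ in direction $e$ has total variation at most

$$p+\mathbb E_P|\langle e,X-b\rangle|\le2p+1,$$

by (8) and (F2). The density of $\langle e,X-m\rangle$ therefore has total variation, and hence supremum, at most $C\sqrt L$. This variable has mean zero, which gives part 2. Since $\langle n_j,X-m\rangle\le\delta_j$ on $V$, part 2 and (6) imply $s_j\ge c/\sqrt L$ for every $j$.

**The tie mass.** Take $\ell=C\sqrt L$ with $C$ large. A facet with $\delta_j>\ell$ has

$$p_j\le q^{-1}e^{-(\delta_j-p)^2/2}\le N^{-3}.$$

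Let $\tau'$ be the restriction of $\tau$ to the other facets. Its mass $a'$ is at least $a-1/N$. The probability measure $\lambda=(P+\tau')/(1+a')$ satisfies the hypothesis of Lemma 2 with $K=CL$. Hence $W_2(\lambda,P)\le C\sqrt{\log L}$, and (7) gives

$$(1+a')\big(\sqrt D-C\sqrt{\log L}\big)^2\le d\,(1+\bar h(b)).$$

Since $D\ge cd\ge cL$, this proves part 3. The final assertions follow from parts 1 and 3. ∎

## B Proofs for Section 3

Put $\psi_j(x)=\langle b_j,x\rangle-W(b_j)$ and $\Psi=\max_j\psi_j$. Then $\Psi$ is convex and $S=\mathbb Ee^{\Psi(Z)}$. Write $n=N/\sqrt{4\pi L}$.

### B.1 An upper bound on Gaussian-shaped landscapes

**Lemma 4.** *Let $N\to\infty$, $h\in[\kappa^{-1},\kappa]$ and $s=1/(1+h)$. Consider populations with $f_j\le e^{o(1)-h|b_j|^2/2}$ uniformly in $j$, and put $Y=\Psi(Z)/s-\log n$. Then*

$$\mathbb P(Y>t)\le Ce^{-t}\quad(t\ge0),\qquad\liminf\mathbb P(Y\le t)\ge e^{-e^{-t}}\quad(t\in\mathbb R).\tag{13}$$

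*Consequently $S\le(1+o(1))\Gamma(1-s)n^s$.*

*Proof.* Let $\xi_j$ be the component of $Z$ along a unit vector in the direction of $b_j$, chosen arbitrarily if $b_j=0$. Maximizing over $|b_j|$ gives

$$Y\le\tfrac12\max_j(\xi_j)_+^2-\log n+o(1).$$

The first bound in (13) follows from a union bound and $1-\Phi(y)\le e^{-y^2/2}/y$.

For the second, apply (F5) to $\sqrt{1-1/N}\,\xi_j+\xi_0/\sqrt N$, where $\xi_0$ is an independent standard normal variable. On the event $|\xi_0|\le N^{1/4}$, the modification shifts a threshold of order $\sqrt L$ by $O(N^{-1/4})$. The bound follows because

$$N\Big(1-\Phi\big(\sqrt{2\log n+2t}+o(L^{-1/2})\big)\Big)\to e^{-t}.$$

Finally, $S=n^s\int se^{st}\,\mathbb P(Y>t)\,dt$. Along any subsequence on which $s$ converges, (13) and the reverse Fatou lemma bound the upper limit of the integral by $\int se^{st}(1-e^{-e^{-t}})\,dt=\Gamma(1-s)$. ∎

### B.2 A lower bound on each contribution

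Let $i$ and $h$ be as in Theorem 1. Translate the behavior space and rescale the qualities so that $F_{b,h}(x)=e^{-h|x|^2/2}$, where $b=b_i$. This preserves stability and the inequality (3). After this normalization,

$$\nabla U(b)=hb,\qquad f_i=e^{-h|b|^2/2},\qquad\psi_i(x)=\langle b,x\rangle-\tfrac{1+h}2|b|^2.$$

By Lemma 3, $a\le h$ and $|b|\le C\sqrt L$.

**Lemma 5.** *Let $\widetilde\Psi\ge\Psi$ be a finite convex function, and let $\nu$ be the strongly log-concave probability measure proportional to $e^{-h\widetilde\Psi}\gamma_0$. Let $k$ be the density of $\widetilde\Psi(X)-\psi_i(X)+\mathcal E/h$, where $X\sim\nu$ and $\mathcal E$ is an independent standard exponential variable. Then*

$$hS_i\ \ge\ \|k\|_\infty\,\mathbb Ee^{-h\widetilde\Psi(Z)}.$$

*Proof.* Put $u=\widetilde\Psi-\psi_i\ge0$ and $z=-hb$. For $t\ge0$, the set $\{u\le t\}$ lies in $V(\mathbf t)$ with $t_j=\delta_j+t/s_j$. For $t<0$ it is empty. Using (10), $a\le h$ and $q=S_ie^{h|b|^2/2}$, we obtain for all real $t$

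$$e^{-ht}\gamma_z(u\le t)\le q\,e^{-h(1+h)|b|^2}=S_i\,e^{-(h/2+h^2)|b|^2}.$$

On the other hand, expanding the Gaussian density gives

$$e^{-hu}\,d\gamma_z=e^{-(h/2+h^2)|b|^2}e^{-h\widetilde\Psi}\,d\gamma_0.\tag{14}$$

Since $k(t)=\mathbb E_\nu\big[he^{-h(t-u)}\mathbf 1_{u\le t}\big]$, it follows that

$$he^{-ht}\gamma_z(u\le t)=k(t)\,e^{-(h/2+h^2)|b|^2}\,\mathbb Ee^{-h\widetilde\Psi(Z)}.$$

The factors involving $|b|$ cancel, and the lemma follows. ∎

### B.3 Proof of Theorem 1

Apply Lemma 5 with $\widetilde\Psi=\Psi$, so that $u=\max\{0,w\}$. We first bound the variance of $u$ under $\nu$.

Let $M(x)=\max_{j\ne i}\langle n_j,x-m\rangle_+$. If $w_j(x)>0$, then (6) gives $s_j\le2\kappa\delta_j\le2\kappa M(x)$. Hence $u\le2\kappa M^2$, and $|\nabla u|\le2\kappa M$ almost everywhere. Since $|z-m|\le C\sqrt L$,

$$\mathbb E_{\gamma_z}e^{M^2/8}\le\sqrt2\,Ne^{|z-m|^2/4}\le e^{CL}.$$

Jensen's inequality gives $\mathbb E_{\gamma_z}u\le CL$, and then $\mathbb E_{\gamma_z}e^{-hu}\ge e^{-CL}$. By (14), $\nu\le e^{CL}\gamma_z$. Therefore $\mathbb E_\nu e^{M^2/8}\le e^{CL}$, and so $\mathbb E_\nu M^2\le CL$. By (F2), $\operatorname{Var}_\nu u\le CL$.

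Chebyshev's inequality now gives $\|k\|_\infty\ge c/\sqrt L$. Also $\mathbb Ee^{-h\Psi(Z)}\ge S^{-h}$ by Jensen's inequality. Lemma 5 thus yields (3). If $i$ has the smallest share, then $S_i\le S/N$, so $S\ge cn^{1/(1+h)}$. By Lemma 4, this is at least $c\,\mathrm{OPT}_N(F_{b,h})$. ∎

### B.4 Proof of Corollary 1

Normalize $\inf U=0$, and let $i$ have the smallest share. Put $y=\log(1/S_i)$ and $G=|\nabla U(b_i)|^2/2$. Then $y\ge L-\log S$, and (9) gives $y\ge U(b_i)+G$. Since $G\ge\mu U(b_i)$ and $\mu\le h$,

$$\log\hat f_{b_i,h}=\frac Gh-U(b_i)\ge-\frac{h-\mu}{h(1+\mu)}\big(U(b_i)+G\big)\ge-\frac{h-\mu}{h(1+\mu)}\,y.$$

Substituting into (3) gives $h\log S\ge\theta y-C\log L$, where

$$\theta=\frac{\mu+2h\mu-h^2}{h(1+\mu)}\ge0.$$

Hence $(h+\theta)\log S\ge\theta L-C\log L$. It remains to note that $\theta/(h+\theta)=\vartheta$. ∎

### B.5 Proof of Theorem 2

Take any sequence of stable populations, and let $b=b_i$ have the smallest share. Let $h_0$ be the curvature supplied by roundness at $b$. The inequality $F\le F_{b,h_0}$ forces $\nabla^2U(b)\succeq h_0I$, so $h_0\le\kappa-1$. Put $h=h_0+\varepsilon+\eta$ and $s=1/(1+h)$. Then $(h-h_0)L\to0$, and Theorem 1 applies with this $h$. It suffices to treat subsequences on which $h$ converges. Normalize as in B.2.

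**The upper bound.** Since $|\nabla U(b)|^2\le CL$, we have $\hat f_{b,h_0}=1+o(1)$. Also $n^{1/(1+h_0)}=(1+o(1))n^s$. Lemma 4 gives

$$\mathrm{OPT}_N(F)\le\mathrm{OPT}_N(F_{b,h_0})\le(1+o(1))\Gamma(1-s)n^s.\tag{15}$$

Roundness makes $U$ strongly convex with constant $\kappa^{-1}$. Every member has $|\nabla U(b_j)|\le C\sqrt L$ by Lemma 3, so $|b_j-b|^2\le CL$. Consequently

$$f_j\le F_{b,h_0}(b_j)\le e^{o(1)-h|b_j|^2/2},$$

and (13) holds for our population.

**The position of $b$.** By (9), $S_i\le e^{-h(1+h)|b|^2/2}$. By (3) and (15), $S_i\ge cN^{-hs}/\sqrt L$. Hence $|b|\le b_*$ for some $b_*=(1+o(1))s\sqrt{2L}$.

**The negative moment.** Fix $T>0$, and apply Lemma 5 with $\widetilde\Psi=\max\{\Psi,\ s(\log n-T)\}$. Note that $hs=1-s$. By (13) and Fatou's lemma,

$$n^{hs}\,\mathbb Ee^{-h\widetilde\Psi(Z)}=\int_{-T}^\infty hs\,e^{-hst}\,\mathbb P(Y\le t)\,dt\ \ge\ hs\,I_T-o(1),\tag{16}$$

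where $I_T=\int_{-T}^\infty e^{-(1-s)t}e^{-e^{-t}}dt$. As $T\to\infty$, $I_T$ increases to $\Gamma(1-s)$.

**The density $k$.** By (16) and the truncation, $d\nu/d\gamma_0$ is bounded by a constant depending only on $\kappa$ and $T$. The tail bound in (13) then shows that $\widetilde\Psi(X)-s\log n+\mathcal E/h$ is tight for $X\sim\nu$. In particular, it lies in $[-L^{1/4},L^{1/4}]$ with probability $1-o(1)$.

By (F2), $\langle b,X\rangle$ has the law of a $b_*$-Lipschitz function of one standard normal variable. For fixed $\theta>0$, some interval of length $2\theta b_*$ therefore contains it with probability at least $2\Phi(\theta)-1$. Thus

$$\|k\|_\infty\ge\frac{2\Phi(\theta)-1-o(1)}{2\theta b_*+2L^{1/4}}.$$

Letting $\theta\to0$ after $N\to\infty$ gives $\|k\|_\infty\ge(1-o(1))/(s\sqrt{4\pi L})$.

**Conclusion.** Lemma 5 and (16) now give

$$S\ge NS_i\ge(1-o(1))\frac{N}{hs\sqrt{4\pi L}}\,n^{-hs}\,hs\,I_T=(1-o(1))\,I_T\,n^s.$$

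Letting $T\to\infty$ matches (15). For a Gaussian-shaped landscape we may take $F_{b,h_0}=F$, which gives (4). ∎

### B.6 Proof of Proposition 1

Choose an even $\zeta\in C^2(\mathbb R)$ that vanishes on $[-1,1]$, has $0\le\zeta''\le\frac12$, and has $\zeta''=\frac12$ outside $[-2,2]$. Put

$$U(b)=\tfrac12|b|^2-\sum_{k>N}\zeta(\langle b,e_k\rangle).$$

Take an optimal population for $e^{-|b|^2/2}$ and rotate it into the span of $e_1,\dots,e_N$. The two landscapes agree near its members, so it is a local maximum for $e^{-U}$. Its score is at most $CN^{1/2}$ by Lemma 4.

Now consider the population $\{te_k:N<k\le2N\}$ with $t=\frac23\sqrt{2L}$. Here $W(te_k)=\frac34t^2+O(t)$. Jensen's inequality gives

$$\log S\ge\mathbb E\Psi(Z)=(1-o(1))\,t\sqrt{2L}-\tfrac34t^2-O(t)=\big(\tfrac23-o(1)\big)L.\qquad∎$$

## C Proofs for Section 4

We restore the index on $P_i$, $m_i$, $D_i$ and $a_i$. We write $H$ for Shannon entropy and $\mathsf h$ for differential entropy. Put $\epsilon=\sqrt{(\log L)/L}$, so that $\Lambda=\epsilon L=(\log L)/\epsilon$.

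### C.1 Softening the cells

Discard the members with $\pi_i<N^{-2}$. Sort the rest into classes according to the interval $[\alpha,\alpha+\epsilon)$ containing $1+a_i$, where $\alpha\in\{1,1+\epsilon,1+2\epsilon,\dots\}$. By Lemma 3 there are at most $C/\epsilon$ classes. Discard also each class $I$ whose total share $\pi(I)$ is below $L^{-2}$. The discarded members have total share at most $CL^{-3/2}$.

**Lemma 6.** *Under the assumptions of Theorem 3, let $I$ be a remaining class. Put $\omega_i=\pi_i/\pi(I)$ and $\Xi=\log S-\sum_{i\in I}\omega_i\log f_i$. There are $0<s\le z<1$ with $1/z\le1+h+C\epsilon$ such that*

$$\Xi\ge\frac d2\Big(z-s+\log\frac{1-s}{1-z}\Big)-C\Lambda,\tag{17}$$

$$\Xi\ge H(\omega)+\frac d2\Big(z-s-\log\frac zs\Big)-C\Lambda.\tag{18}$$

*For the landscape of Theorem 4, also $\sum_{i\in I}\omega_iU(b_i)\le\frac d2(z-s)+C\Lambda$.*

*Proof.* Put $\beta'=\alpha+2\epsilon$, $\beta=\alpha+3\epsilon$ and $s=1/\beta$. For a law $Q$ of $(X,\iota)\in\mathbb R^d\times I$, define

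$$\mathcal G_\beta(Q)=\mathbb E\log g_\iota(X)+\mathsf h(X)+\beta^{-1}H(\iota\mid X).$$

**Few near ties.** By (10), $\int_{\{v\le e^tg_i\}}g_i\le S_ie^{a_it}$ for $t\ge0$. Integrating against $(\beta'-1)e^{-(\beta'-1)t}dt$ gives

$$\int g_i^{\beta'}v^{1-\beta'}\le S_i\,\frac{\beta'-1}{\beta'-1-a_i}\le\frac{CS_i}\epsilon\qquad(i\in I).$$

Apply Gibbs' inequality to $Q$ with the reference function $g_i^{\beta'}v^{1-\beta'}$, and to its marginal $Q_X$ with the reference function $v$. Adding the results with weights $1/\beta'$ and $1-1/\beta'$ yields

$$\mathcal G_{\beta'}(Q)\le\log S+C\log L.\tag{19}$$

**A soft assignment with the same shares.** For $\mathbf t\in\mathbb R^I$, put

$$\tilde v=\Big(\sum_{i\in I}(e^{t_i}g_i)^\beta\Big)^{1/\beta},\qquad\mathcal Z=\int\tilde v.$$

The function $\log\mathcal Z-\sum_i\omega_it_i$ is invariant under common shifts of $\mathbf t$. It is at least $\max_it_i-\sum_i\omega_it_i+\min_i\log f_i$, so it attains its minimum. At a minimizer, the law

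$$Q(x,i)=\mathcal Z^{-1}\tilde v(x)^{1-\beta}\big(e^{t_i}g_i(x)\big)^\beta$$

has index marginal $\omega$.

Let $P^I$ be the law with $\iota\sim\omega$ and $X\sim P_\iota$. Its index is determined by $X$, and $\mathcal G_\beta(P^I)=\log(S\pi(I))$. Expanding the relative entropies, and using the equality of the index marginals, gives

$$\mathcal G_\beta(Q)-\mathcal G_\beta(P^I)=(1-s)\,\mathrm{KL}(P^I_X\|Q_X)+s\,\mathrm{KL}(P^I\|Q).$$

Also $\mathcal G_{\beta'}(Q)-\mathcal G_\beta(Q)\ge c\epsilon H_Q(\iota\mid X)$. Together with (19) and $\pi(I)\ge L^{-2}$, these give

$$\mathrm{KL}(P^I\|Q)\le C\log L,\qquad H_Q(\iota\mid X)\le C\Lambda.\tag{20}$$

**Fisher information.** Put $\Theta=\log(\tilde v/\varphi)$ and $B=b_\iota$. Differentiation gives $\nabla\Theta(X)=\mathbb E_Q[B\mid X]$ and $\nabla^2\Theta(X)=\beta\operatorname{Cov}_Q(B\mid X)$. The conditional law $Q_i$ of $X$ given $\iota=i$ has density proportional to

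$$\varphi(x)\exp\big(\beta\langle b_i,x\rangle-(\beta-1)\Theta(x)\big).$$

It is strongly log-concave, so (F2) and (20) give

$$\sum_i\omega_iW_2(P_i,Q_i)^2\le C\log L.\tag{21}$$

Define $z=s+(1-s)\,\mathbb E_Q\Delta\Theta/d\ge s$. Integration by parts gives the Fisher informations

$$J(Q_X)=\mathbb E_Q|X-\nabla\Theta|^2=d\,\frac{1-z}{1-s},\qquad\sum_i\omega_iJ(Q_i)=\frac{dz}s.$$

The first is positive, so $z<1$. Splitting $X-B$ at $\nabla\Theta(X)$ gives $\mathbb E_Q|X-B|^2=d(1-z+s)$. Substituting this into (19) yields

$$\Xi\ge\frac d2(z-s)+\mathsf h_Q(X)-\frac d2\log(2\pi e)-C\log L.$$

Applying (F4) to $Q_X$ proves (17). For (18), write

$$\mathsf h_Q(X)=H(\omega)+\mathsf h_Q(X\mid\iota)-H_Q(\iota\mid X),$$

and use (F4) for each $Q_i$, Jensen's inequality, and (20).

**The bound on $z$.** Integration by parts gives $-\mathbb E_Q\langle X-m_\iota,\nabla\log Q_\iota(X)\rangle=d$. By Cauchy–Schwarz, $ds/z\le\mathbb E_Q|X-m_\iota|^2$. Lemma 3 gives $D_i\le ds(1+h)(1+C\epsilon)$ for $i\in I$, because $\sqrt{(\log L)/d}\le C\epsilon$. By (21), the same bound holds for $\mathbb E_Q|X-m_\iota|^2$ with a larger $C$. Hence $1/z\le1+h+C\epsilon$.

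**The Gaussian-shaped case.** We have $\mathbb E_Q\langle X-B,X\rangle=\mathbb E_Q\langle X-\nabla\Theta,X\rangle=d$. Therefore $\mathbb E_Q\langle X-B,B\rangle=d(z-s)$. Under $P^I$, the same expectation is $\sum_i\omega_i\langle\nabla U(b_i),b_i\rangle=2\sum_i\omega_iU(b_i)$. Since $|b_i|=|\nabla U(b_i)|/h\le C\sqrt L$, the two expectations differ by at most $C\Lambda$, by (21). ∎

### C.2 Proof of Theorem 3

Fix a remaining class. Put $h'=1/z-1$ and $u=u_{h'}$, so that $u(0)=z$. Choose $y_0\ge0$ with $u(y_0)=s$. Since $u'=-\frac2du(1-u)$,

$$\frac d2(z-s)=\int_0^{y_0}u(1-u),\qquad\frac d2\log\frac{1-s}{1-z}=\int_0^{y_0}u,\qquad\frac d2\log\frac zs=\int_0^{y_0}(1-u).\tag{22}$$

The overlap within the class is

$$\sum_{i\in I}\omega_i\log\frac{f_i}{S_i}=H(\omega)+\log\frac1{\pi(I)}-\Xi.$$

By (17), (18) and (22), it is at most

$$\int_0^{y_0}(1-u)^2+\min\{0,H(\omega)-y_0\}+C\Lambda\ \le\ \int_0^{H(\omega)}(1-u)^2+C\Lambda.$$

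Now $H(\omega)\le L$ and $h'\le h+C\epsilon$. For $y\le L$, the function $u_h(y)$ is decreasing and $e^{2R}$-Lipschitz in $h$. Each remaining class therefore obeys the bound (5).

Finally, let $\theta\le CL^{-3/2}$ be the discarded share. Since $f_i\le S$, the discarded members add at most $\sum\pi_i\log(1/\pi_i)\le\theta\log(N/\theta)\le C$ to the overlap. Averaging over the classes proves the theorem. ∎

### C.3 Proof of Theorem 4

**The upper bound.** Put $z=1/(1+h)$, $s=u_h(L)$ and $\beta=1/s$. Let $r$ be the density of $\mathcal N\big(0,\frac{1-s}{1-z}I\big)$. Completing the square shows that, wherever $b_i$ lies,

$$\int g_i^\beta r^{1-\beta}=\Big(\frac{1-s}{1-z}\Big)^{(\beta-1)d/2}\Big(\frac sz\Big)^{d/2}.$$

By Hölder's inequality, every population has

$$S\le\int\Big(\sum_ig_i^\beta\Big)^s\le\Big(\sum_i\int g_i^\beta r^{1-\beta}\Big)^s.$$

Using (22) with $u=u_h$ and $y_0=L$, we obtain

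$$\log S\le sL+(1-s)\int_0^Lu_h-s\int_0^L(1-u_h)=\int_0^Lu_h.\tag{23}$$

This argument is valid for every $h>0$.

**The lower bound.** For any remaining class, Lemma 6 and (22) give

$$\log S\ge\max\Big\{\int_0^{y_0}u,\ \ H(\omega)-\int_0^{y_0}(1-u)\Big\}-C\Lambda\ \ge\ \int_0^{H(\omega)}u_h-C\Lambda.\tag{24}$$

Here we use the first term when $y_0\ge H(\omega)$ and the second otherwise, and then replace $h'$ by $h$ as in C.2.

It remains to show that no share is large. Let $i$ have the largest share, so that Lemma 3 applies to it. Add the behavior $b_i+te$ with $|e|=1$. By (2) and $e^x-1\ge x$, the gain inside $V_i$ alone is at least

$$S_i\,\mathbb E_{P_i}\Big(t\langle e,X-m_i\rangle-\frac{\kappa t^2}2\Big)_+\ge S_i\Big(\frac{ct}{\sqrt L}-\frac{\kappa t^2}2\Big).$$

Taking $t$ to be a small constant multiple of $\rho/\sqrt L$ gives a gain of at least $c\rho S_i/L$. Deleting the original member with the smallest share then loses at most $S/N$. Mutation-stability therefore forces $\max_j\pi_j\le CL/(\rho N)$.

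Both $H(\pi)$ and $H(\omega)$ are consequently at least $L-C\log L-\log(1/\rho)$. Since $u_h\le1$, the lower bound follows from (24).

**The overlap of an optimum.** A globally optimal population is $1$-mutation-stable, so the preceding bounds apply with $\rho=1$. Put $\bar U=\sum_i\pi_iU(b_i)$. Then $O=H(\pi)-\log S-\bar U$.

For $0<\theta\le\frac12$, evaluate the same behaviors on the landscape with curvature $(1-\theta)h$. Keeping the old cells shows that the new score is at least $\sum_iS_ie^{\theta U(b_i)}\ge Se^{\theta\bar U}$. By (23) and the lower bound on $S$,

$$\theta\bar U\le\int_0^L(u_{(1-\theta)h}-u_h)+C\Lambda\le\theta\int_0^Lu_h(1-u_h)+C\theta^2L+C\Lambda.$$

Choose $\theta=\sqrt{\Lambda/L}$. Then

$$O\ge L-\int_0^Lu_h-\int_0^Lu_h(1-u_h)-o(L)=\int_0^L(1-u_h)^2-o(L).$$

Theorem 3 supplies the matching upper bound. ∎
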